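# The price of greedy choices in stochastic block-coordinate Frank-Wolfe methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples the minibatch block-coordinate Frank-Wolfe method with Short Step Chain needs in the worst case, with away-step or pairwise directions, on a product of $l$ polytopes. The objective is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, the gradient variance is at most $\sigma^2$, and the blocks have angle constant $\tau\le 1/7$. For small accuracy $\varepsilon$ the answer is $\Theta(\kappa\sigma^2/(\mu\tau^4\varepsilon))$ with parallel updates. It is $l$ times larger with random block selection, and $l^2$ times larger with Gauss-Southwell selection. The lower bounds allow any batch sizes fixed before each batch is drawn, and any step parameters $M\ge L$. We also show that the factor $\tau^{-4}$ persists for all methods that obtain their vertices from fresh minibatch gradients, and we quantify the gain from running several chains on one gradient.

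## Introduction

The Frank-Wolfe (FW) method [6] replaces projections with calls to a linear minimization oracle. Its Away-Step (AFW) and Pairwise (PFW) variants converge linearly for smooth strongly convex objectives on polytopes [11]. We consider them for the empirical risk minimization problem

$$\min_{x\in\mathcal P}F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal P=\mathcal P_1\times\dots\times\mathcal P_l ,\tag{0.0.1}$$

where each $\mathcal P_j$ is a polytope.

Block-coordinate FW methods were introduced in [12]. Combined with the Short Step Chain (SSC) of [17], they converge linearly under an angle condition with constant $\tau$ [5]. With exact gradients, choosing the block at random and choosing it by the greedy Gauss-Southwell (GS) rule give the same guarantee. Building on [8], the thesis [1] replaces the gradient by a minibatch estimate and proves linear convergence for the parallel and GS rules. Its batch schedule spends on the order of $\varepsilon^{-4}$ samples, and the random rule is left open.

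These methods make two greedy choices from the same noisy gradient: a vertex in each block and, under the GS rule, the block itself. We ask **how many samples these choices cost when the batches and stepsizes are tuned as well as possible.** For $\tau\le1/7$ and small $\varepsilon$, the answer is the following.

| Block selection | Iterations (upper bound) | Samples (tight in the worst case) |
|---|---|---|
| Parallel | $\kappa\tau^{-2}\log(1/\varepsilon)$ | $\kappa\sigma^2/(\mu\tau^4\varepsilon)$ |
| Random | $l\,\kappa\tau^{-2}\log(1/\varepsilon)$ | $l\,\kappa\sigma^2/(\mu\tau^4\varepsilon)$ |
| Gauss-Southwell | $l\,\kappa\tau^{-2}\log(1/\varepsilon)$ | $l^2\kappa\sigma^2/(\mu\tau^4\varepsilon)$ |

The factors $\tau^{-2}$ and $l$ in the iteration count are squared when they come from a greedy choice. A few noisy coordinates capture the choice, and the others are served only when the noise happens to be tiny. In particular, there are problems on which GS needs $\Omega(l)$ times more samples than random selection.

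It is known that stochastic FW can fail with small batches [14], and that greedy sparsification can diverge [4] unless it is corrected by a memory term [18]. The analysis in [2] covers top-$k$ sparsification with exact gradients and random-$k$ sparsification with noisy ones. Minibatch FW has the upper bound $O(\varepsilon^{-3})$ for convex problems [9]. Conditional gradient sliding [13] uses $O(1/\varepsilon)$ samples for strongly convex problems with no geometric factor, so our lower bounds concern algorithms, not the problem itself. Lower bounds such as [10, 16] count oracle calls. We know of no earlier tight sample bound in $\tau$ or $l$ for these methods.

Our lower bounds combine vertex counting, as in [10], with the idea of [3] that noise can make each unit of progress unlikely. Here the noise hides no information, since the useful partial derivatives are observed exactly.

Chapter 1 describes the method and proves the upper bounds. Chapter 2 proves the matching lower bounds. Chapter 3 treats general minibatch FW methods, for which the bound $O(\varepsilon^{-3})$ turns out to be tight in high dimension, and then the use of several chains per gradient.

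## Notation and preliminaries

We write $x_j$ for the $j$-th block of $x$, $[x]_i$ for a coordinate, and $\hat d=d/\|d\|$. Norms are Euclidean unless indicated otherwise. We set $h(x)=F(x)-F^*$, and $\xi$ is uniform on $\{1,\dots,n\}$. For a polytope $\mathcal C$ and $x\in\mathcal C$, $\pi_x(w)$ is the norm of the projection of $w$ onto the tangent cone at $x$. Thus $\langle w,z-x\rangle\le\pi_x(w)\|z-x\|$ for all $z\in\mathcal C$.

A point $y\in\mathcal C$ is stored as a convex combination of vertices with weights $\lambda_u$. A vertex is *active* if its weight is positive. Given an antigradient $w$, let $v$ be a vertex maximizing $\langle w,\cdot\rangle$, and let $u$ be an active vertex minimizing it.

- The PFW direction is $v-u$, with maximal step $\lambda_u$.
- The AFW direction is whichever of $v-y$ and $y-u$ has the larger inner product with $w$. Their maximal steps are $1$ and $\lambda_u/(1-\lambda_u)$.

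**Assumptions.**

- **(A1)** $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient.
- **(A2)** $\mathbb E\|\nabla f_\xi(x)-\nabla F(x)\|^2\le\sigma^2$ on $\mathcal P$.
- **(A3)** In every block, the direction $d$ chosen at a point $y$ that does not maximize $\langle w,\cdot\rangle$ satisfies the angle condition $\langle w,\hat d\rangle\ge\tau\pi_y(w)$, with $0<\tau\le1$.

Let $D$ be the diameter of a polytope. Let $\delta$ be the least distance between a proper face and the convex hull of the vertices outside it [15]. By [17, Proposition 3.1], both AFW and PFW satisfy (A3) with $\tau=\delta/(2D)$.

The $\ell_1$ ball of radius $R$ in $\mathbb R^p$ has vertices $\pm v_i$, where $v_i$ is $R$ times the $i$-th unit vector. A proper face has the form $\operatorname{conv}\{\epsilon_iv_i:i\in I\}$ with signs $\epsilon_i$. The unit functional $|I|^{-1/2}\sum_{i\in I}\epsilon_i[x]_i$ equals $R/\sqrt{|I|}$ on this face and is nonpositive at the other vertices. Hence

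$$\text{the }\ell_1\text{ ball in }\mathbb R^p\text{ satisfies (A3) with }\tau=\frac1{4\sqrt p}.\tag{0.0.2}$$

# Chapter 1. Stochastic Block-Coordinate Frank-Wolfe with SSC

## 1.1 The algorithm

We recall the procedure of [17], making its step parameter $M$ explicit.

> **Algorithm 1.** Short Step Chain $\mathrm{SSC}_M(x,w)$
>
> Initialization: $y=x$, and $v$ a vertex maximizing $\langle w,\cdot\rangle$.
> 1. If $y$ maximizes $\langle w,\cdot\rangle$, return $y$.
> 2. Compute the AFW or PFW direction $d$ at $y$ and its maximal step $\alpha_{\max}$.
> 3. Set $\Omega=\{z: M\|z-x\|^2\le\langle w,z-x\rangle,\ \|z-x\|\le\langle w,\hat d\rangle/M\}$. If $y\notin\Omega$, return $y$.
> 4. Let $\beta$ be the largest number with $y+\beta d\in\Omega$. Replace $y$ by $y+\min\{\alpha_{\max},\beta\}d$.
> 5. If $\beta\le\alpha_{\max}$, return $y$. Otherwise go to Step 1.

A *move* is a step of positive length. It is *toward* $v$ if its direction is $v-y$ or $v-u$. Three properties follow from the definition.

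- **(C1)** Every point $y$ of the chain satisfies $M\|y-x\|^2\le\langle w,y-x\rangle$.
- **(C2)** Both endpoints of a move along $d$ are within distance $\langle w,\hat d\rangle/M$ of $x$.
- **(C3)** Every move except possibly the last removes a vertex $u\ne v$ from the active set. A move along $v-y$ is always the last. In particular, the chain is finite.

We let the method update $b$ blocks per iteration, and set $\omega=l/b$.

> **Algorithm 2.** Stochastic BCFW with SSC
>
> Initialization: a vertex $x^{(0)}$. For $k=0,1,\dots$
> 1. Let $g$ be the mean of $m^{(k)}$ fresh independent copies of $\nabla f_\xi(x^{(k)})$.
> 2. For each block, define $\Delta_j=\mathrm{SSC}_{M^{(k)}}(x^{(k)}_j,-g_j)-x^{(k)}_j$ and the *score* $S_j=\langle-g_j,\Delta_j\rangle$.
> 3. Choose a set $\mathcal M$ of $b$ blocks, either uniformly at random (*random rule*) or with the largest scores (*GS rule*).
> 4. Add $\Delta_j$ to block $j$ for each $j\in\mathcal M$, and leave the other blocks unchanged.

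The case $b=l$ is parallel selection, and $b=1$ gives the usual random and GS rules. Throughout, **$a=1$ for the random rule and $a=2$ for the GS rule.**

## 1.2 Convergence analysis

We first compare a chain with an exact projected step. The existence of the point $y$ in the next proof comes from [5, 17]; we include the argument.

**Lemma 1.2.1.** *Run $\mathrm{SSC}_M(x,w)$ on a polytope $\mathcal C$ satisfying (A3). Let $\Delta$ be its displacement, $S=\langle w,\Delta\rangle$, and*

$$G=\max_{z\in\mathcal C}\Big\{\langle w,z-x\rangle-\frac M2\|z-x\|^2\Big\}.$$

*Then $S\ge\frac25\tau^2G$.*

*Proof.* We claim that some point $y$ of the chain satisfies $\tau\pi_y(w)\le M\|\Delta\|$. If the chain stops in Step 1, take its last point. Otherwise $\Delta\ne0$, and by (A3) it suffices to find a selected direction with $\langle w,\hat d\rangle\le M\|\Delta\|$.

The last direction has this property if the chain stops in Step 3, or if it stops with the second constraint of $\Omega$ tight. In the remaining case the first constraint is tight. Denoting the points of the chain by $y_t$ and their directions by $d_t$, we then have

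$$M\|\Delta\|^2=S=\sum_t\langle w,\hat d_t\rangle\|y_{t+1}-y_t\|\ge\|\Delta\|\min_t\langle w,\hat d_t\rangle .$$

This proves the claim.

The function $\langle w,\cdot\rangle$ increases along the chain. With (C1), this gives $\langle w,y-x\rangle\le S$, $\|y-x\|\le\sqrt{S/M}$ and $\pi_y(w)\le\sqrt{MS}/\tau$. Hence, for $z\in\mathcal C$,

$$\langle w,z-x\rangle\le S+\pi_y(w)\big(\|z-x\|+\sqrt{S/M}\big).$$

Subtracting $\frac M2\|z-x\|^2$ and maximizing gives $G\le S+S/\tau+S/(2\tau^2)\le5S/(2\tau^2)$. ∎

**Lemma 1.2.2.** *Assume (A1) and (A3). Let $x^+$ be obtained from $x$ by Steps 2–4 of Algorithm 2, with $g=\nabla F(x)+e$ and $M\ge L$. Under the GS rule,*

$$h(x^+)\le\Big(1-\frac{\tau^2\mu}{20\,\omega M}\Big)h(x)+\frac{21\|e\|^2}{20M}.\tag{1.2.1}$$

*Under the random rule, the same bound holds on average over $\mathcal M$, with the last term divided by $\omega$. If $l=1$, every point $y$ of the chain also satisfies $F(y)\le F(x)+\|e\|^2/M$.*

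*Proof.* Let $\Delta$ be any displacement supported on $\mathcal M$ with $M\|\Delta\|^2\le S:=\langle-g,\Delta\rangle$. Use the descent lemma and $|\langle e,\Delta\rangle|\le\|e_{\mathcal M}\|^2/M+M\|\Delta\|^2/4$ to get

$$F(x+\Delta)\le F(x)-\frac S4+\frac{\|e_{\mathcal M}\|^2}{M}.\tag{1.2.2}$$

By (C1), this applies to $x^+$ and also proves the last assertion.

Let $G$ be the maximum in Lemma 1.2.1 for $\mathcal P$ and $w=-g$. It is the sum of the corresponding maxima over the blocks. Take $z=x+\theta(x^*-x)$ with $\theta=\mu/(2M)$. Strong convexity and Young's inequality give

$$G\ge\theta h(x)+\Big(\frac{\theta\mu}2-M\theta^2\Big)\|x-x^*\|^2-\frac{\|e\|^2}{2M}=\frac{\mu h(x)-\|e\|^2}{2M}.\tag{1.2.3}$$

By Lemma 1.2.1, the scores therefore sum to at least $\tau^2(\mu h(x)-\|e\|^2)/(5M)$. The selected scores make up at least a fraction $1/\omega$ of this sum, surely for GS and on average for the random rule.

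Insert this in (1.2.2). For GS use $\|e_{\mathcal M}\|^2\le\|e\|^2$. For the random rule use $\mathbb E_{\mathcal M}\|e_{\mathcal M}\|^2=\|e\|^2/\omega$. ∎

We now let the batches grow geometrically, a standard device [7].

**Theorem 1.2.3.** *Assume (A1)–(A3), and let $H_0\ge h(x^{(0)})$ and $0<\varepsilon<H_0$. With $M^{(k)}=L$ and suitable deterministic batch sizes, Algorithm 2 reaches $\mathbb E\,h(x^{(K)})\le\varepsilon$ with*

$$K\le\Big\lceil\frac{40\,\omega\kappa}{\tau^2}\log\frac{H_0}{\varepsilon}\Big\rceil,\qquad \sum_{k<K}m^{(k)}\le K+3200\,\frac{\omega^a\kappa\sigma^2}{\mu\tau^4\varepsilon}.$$

*Proof.* Lemma 1.2.2 and (A2) give

$$\mathbb E\,h(x^{(k+1)})\le(1-\rho)\,\mathbb E\,h(x^{(k)})+\nu/m^{(k)},\tag{1.2.4}$$

with $\rho=\tau^2/(20\omega\kappa)$ and $\nu=2\omega^{a-2}\sigma^2/L$. Put $H_k=H_0(1-\rho/2)^k$ and $m^{(k)}=\max\{1,\lceil2\nu/(\rho H_k)\rceil\}$. By induction, $\mathbb E\,h(x^{(k)})\le H_k$.

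Let $K$ be the first index with $H_K\le\varepsilon$. Then $K\le\lceil(2/\rho)\log(H_0/\varepsilon)\rceil$ and $\sum_{k<K}H_k^{-1}\le2/(\rho\varepsilon)$. The number of samples is thus at most $K+4\nu/(\rho^2\varepsilon)$. ∎

**Obs.** The two rules differ only in the estimate of $\|e_{\mathcal M}\|^2$, because GS may select exactly the blocks that carry the noise. We show next that this loss is real.

# Chapter 2. Lower bounds for adaptive batch schedules

A run of Algorithm 2 is *admissible* if it meets the following conditions.

- The decision to stop and the size $m^{(k)}$ are made before the $k$-th batch is drawn. They may depend on the whole past, on auxiliary randomness, and on $F$.
- The parameter $M^{(k)}\ge L$ is common to the blocks. It may depend on the current batch, and so may all tie-breaking.
- The run stops almost surely, at an iteration $K$, and returns a point $\bar x$ in the convex hull of its iterates.

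We write $N=\sum_{k<K}m^{(k)}$ for the number of samples.

## 2.1 The hard problems

For an integer $\Gamma\ge1$, let $Z_\Gamma$ be the grid of $2\Gamma$ points with spacing $1/\Gamma$, symmetric about $0$. It lies in $[-1,1]$. We need an elementary anti-concentration bound.

**Lemma 2.1.1.** *Let $\bar\zeta$ be the mean of $m$ independent variables uniform on $Z_\Gamma$. For $t\in\mathbb R$ and $\eta\ge1/\Gamma$,*

$$\mathbb P\{|\bar\zeta-t|\le\eta\}\le3\eta\sqrt m .$$

*For variables uniform on $[-1,1]$, the bound holds for all $\eta>0$.*

*Proof.* After an affine change, each variable is $\Gamma B_i+U_i$, where $B_i$ is a fair bit and $U_i$ is independent and uniform on $\{0,\dots,\Gamma-1\}$. The binomial variable $\sum_iB_i$ has atoms of mass at most $1/\sqrt m$. Conditionally on $U_2,\dots,U_m$, the total sum therefore has atoms of mass at most $1/(\Gamma\sqrt m)$.

The event confines this sum to at most $2\eta m\Gamma+1\le3\eta m\Gamma$ integers, which gives the bound. In the continuous case use $B_i+U_i$ with $U_i$ uniform on $[0,1]$. The sum then has density at most $1/\sqrt m$. ∎

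Fix $L\ge\mu>0$, $\sigma>0$ and $0<\tau\le1/7$, and put

$$r=\Big\lfloor\frac1{16\tau^2}\Big\rfloor-2\ \ge\ \frac1{64\tau^2},\qquad R=\frac{37\sigma}{\tau\sqrt{\mu L}} .$$

Each block is the $\ell_1$ ball of radius $R$ in $\mathbb R^{r+2}$, so (A3) holds by (0.0.2). Each block starts at $v_1$. Coordinates $3,\dots,r+2$ are called *quiet*.

For a parameter $s>0$, a *target* block has the objective

$$\varphi(x)=\frac L2\Big(\big([x]_1-\tfrac78R\big)^2+[x]_2^2\Big)+\frac\mu2\sum_{i\ge3}\Big([x]_i-\frac s\mu\Big)^2,$$

and a *decoy* block has the objective

$$\frac L2\big([x]_1^2+[x]_2^2\big)+\frac\mu2\sum_{i\ge3}[x]_i^2 .$$

Let $F$ be the sum of the block objectives. The observations are indexed by $\zeta\in Z_\Gamma^2$, with $\Gamma=\lceil\sigma/s\rceil$:

$$f_\zeta(x)=F(x)+\sum_{j=1}^lA_j\big(\zeta_1[x_j]_1+\zeta_2[x_j]_2\big).$$

We use two configurations.

- **Problem I.** All blocks are targets, with $A_j=\sigma/\sqrt{2l}$.
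- **Problem II**, for $l\ge4b$. There are $2b$ decoys with $A_j=\sigma/\sqrt{4b}$. The other blocks are targets with $A_j=0$.

In both cases (A1) holds. Moreover $\|\nabla f_\zeta-\nabla F\|\le\sigma$ for every $\zeta$, so (A2) holds.

Let $Q$ be the total number of quiet coordinates in target blocks, and set

$$s^2=16\mu\varepsilon/Q.\tag{2.1.1}$$

We take $\varepsilon$ small enough that $rs/\mu\le R/8$. Then the unconstrained minimizer is feasible, $F^*=0$, and $\varphi(v_1)\le LR^2/64$. Also $h(x^{(0)})\le lLR^2/2$, independently of $\varepsilon$.

## 2.2 Behaviour of the chains

All statements in this section hold for every realization of an admissible run. We write $M=M^{(k)}$, and $w$ for the sampled antigradient in the block considered.

**Lemma 2.2.1.** *In a target block, every point $y$ of every chain satisfies $[y]_1>R/2$.*

*Proof.* Apply Lemma 1.2.2 to $\varphi$, with one block and $\|e\|\le\sigma$. Our choice of $R$ gives $21\sigma^2\le\tau^2\mu LR^2/64$. Hence (1.2.1) preserves the bound $\varphi\le LR^2/64$ from one iteration to the next.

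Every point of a chain then has $\varphi(y)\le LR^2/64+\sigma^2/L\le LR^2/32$. It follows that $[y]_1\ge\frac78R-\frac14R$. ∎

An away step enlarges all the other weights, so quiet coordinates could grow without ever being chosen by the oracle. The next lemma limits this effect.

**Lemma 2.2.2.** *In a target block, AFW never moves toward or away from $v_1$. Let $i$ be quiet, and let $c_i$ be the sum of the stepsizes of all executed moves toward $v_i$. For both AFW and PFW, $\lambda_{v_i}\le2c_i$ at all times.*

*Proof.* Lemma 2.2.1 implies $\lambda_{v_1}>1/2$. Suppose AFW chose $d=\pm(v_1-y)$, so that $\langle w,d\rangle>0$. We have

$$\sum_u\lambda_u\langle w,u-y\rangle=0,$$

and the weights other than $\lambda_{v_1}$ sum to less than $\lambda_{v_1}$. So some active $u$ satisfies $|\langle w,u-y\rangle|>\langle w,d\rangle$. This contradicts the choice of $d$.

Consequently, under AFW the ratio $\lambda_{v_i}/\lambda_{v_1}$ increases only in moves toward $v_i$. A move with stepsize $\gamma$ increases it by $\gamma$ divided by the new weight of $v_1$, hence by at most $2\gamma$. The ratio starts at $0$ and bounds $\lambda_{v_i}$ from above.

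Under PFW, $\lambda_{v_i}\le c_i$ directly. ∎

**Lemma 2.2.3.** *Consider a chain in a target block whose oracle vertex is $v_i$, with $i$ quiet. Suppose that $\|w\|_\infty\le s$ and that $-v_i$ is inactive. Then the moves toward $v_i$ have total stepsize at most $16s/(MR)$, and the score is at most $48s^2/M$.*

*Proof.* Every direction satisfies $\langle w,d\rangle\le s\|d\|_1\le2Rs$.

For PFW, $d=v_i-u$ with $u\ne\pm v_i$, so $\|d\|=\sqrt2R$ and $[d]_i=R$. If $\gamma$ is the total stepsize, (C2) gives

$$R\gamma=[\Delta]_i\le\|\Delta\|\le\sqrt2\,s/M.\tag{2.2.1}$$

The score is at most $2Rs\gamma\le2\sqrt2s^2/M$.

For AFW, Lemmas 2.2.1 and 2.2.2 give $[d]_1>R/2$ for away moves and $[d]_1<-R/2$ for a move toward $v_i$. Hence $\langle w,d\rangle\le4s|[d]_1|$. By (C2), the whole chain stays within distance $4s/M$ of its starting point.

The away moves come first and all increase the first coordinate. Together they therefore contribute at most $16s^2/M$ to the score. The move toward $v_i$, if there is one, changes the first coordinate by at most $8s/M$. It contributes at most $32s^2/M$, and its stepsize is at most $16s/(MR)$. ∎

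**Lemma 2.2.4.** *In a decoy block, the score is at least $\|w\|^2/(160M)$.*

*Proof.* Consider the square with vertices $\pm v_1,\pm v_2$. On it, the quiet coordinates of $w$ vanish, so the oracle returns a vertex of the square whenever $w\ne0$. Thus the block stays in the square, and its chains are chains on the square. By (0.0.2), the square has angle constant $1/\sqrt{32}$.

Write $w=-Lx-e$. Since $\|e\|_1\le\sqrt2\sigma\le LR$, the point

$$x+\frac wM=\Big(1-\frac LM\Big)x+\frac LM\Big(-\frac eL\Big)$$

belongs to the square. So $G=\|w\|^2/(2M)$, and Lemma 1.2.1 gives the claim. ∎

## 2.3 Sample complexity analysis

**Theorem 2.3.1.** *There is an absolute constant $c>0$ with the following property. Fix $L\ge\mu>0$, $\sigma>0$, $0<\tau\le1/7$, $1\le b\le l$, a selection rule, and AFW or PFW directions. For all sufficiently small $\varepsilon$, one of Problems I and II forces every admissible run with $\mathbb E\,h(\bar x)\le\varepsilon$ to satisfy*

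$$\mathbb E N\ \ge\ c\,\frac{\omega^a\kappa\sigma^2}{\mu\tau^4\varepsilon}.$$

*Proof.* Put $T=\lfloor\kappa/64\rfloor$. We call a quiet coordinate $i$ of a target block *open* as long as it has received at most $T$ hits. It receives a *hit* in an iteration if it is open, its block is updated, and the chain contains a move toward $v_i$. A block receives at most one hit per iteration. Let $W$ be the total number of hits.

*Open coordinates stay far from their optimal value.* We show by induction that, while $i$ is open,

$$-v_i\text{ is inactive},\qquad 0\le[x]_i\le\frac{s}{2\mu},\qquad c_i\le\frac{16s}{LR}\cdot(\text{number of hits on }i).\tag{2.3.1}$$

This is true at the start. If it is true at an iteration, then $[w]_i=s-\mu[x]_i\in(0,s]$. Hence the oracle does not return $-v_i$. If it returns $v_i$, then $\|w\|_\infty=[w]_i\le s$, and Lemma 2.2.3 shows that $c_i$ grows by at most $16s/(LR)$. If $i$ is still open afterwards, Lemma 2.2.2 gives

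$$[x]_i\le2Rc_i\le32sT/L\le s/(2\mu).$$

This proves (2.3.1). It also shows that in a block receiving a hit,

$$\|w\|_\infty\le s\qquad\text{and}\qquad S_j\le48s^2/M.\tag{2.3.2}$$

*Many hits are needed.* Closing a coordinate takes $T+1>\kappa/64$ hits. Each coordinate still open at the end contributes at least $s^2/(8\mu)$ to $h(\bar x)$. By (2.1.1),

$$h(\bar x)\ge\frac{s^2}{8\mu}\Big(Q-\frac{64W}{\kappa}\Big)=2\varepsilon\Big(1-\frac{64W}{\kappa Q}\Big).$$

Therefore $\mathbb E\,h(\bar x)\le\varepsilon$ implies

$$\mathbb EW\ge\kappa Q/128.\tag{2.3.3}$$

*Hits are rare.* Condition on the past at iteration $k$. The first two coordinates of $w$ in block $j$ equal a known vector minus $A_j\bar\zeta$, where the batch mean $\bar\zeta$ has independent coordinates. For $A_j>0$ and $\eta\ge s$, Lemma 2.1.1 gives

$$\mathbb P\{\|w\|_\infty\le\eta\mid\text{past}\}\le9\eta^2m^{(k)}/A_j^2.\tag{2.3.4}$$

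For the random rule we use Problem I, where $Q=lr$. The $b$ selected blocks are independent of the batch. By (2.3.2) and (2.3.4), the conditional expected number of hits is at most $18\,bl\,s^2m^{(k)}/\sigma^2$. The event $\{k<K\}$ is determined by the past, so summing over $k$ gives

$$\mathbb EW\le18\,bl\,s^2\,\mathbb EN/\sigma^2 .$$

With (2.1.1) and (2.3.3), this yields

$$\mathbb EN\ge\frac{\omega\kappa r^2\sigma^2}{36864\,\mu\varepsilon}.\tag{2.3.5}$$

For the GS rule with $\omega<4$ we again use Problem I, now summing over all $l$ blocks. This gives (2.3.5) without the factor $\omega$, which is enough because $\omega^2<16$.

For the GS rule with $\omega\ge4$ we use Problem II, where $Q\ge lr/2$. If a hit occurs, a target block with score at most $48s^2/M$ has been selected. At least $b+1$ decoys have then not been selected, and their scores are no larger. By Lemma 2.2.4, each of these decoys has $\|w\|^2\le7680s^2$.

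By (2.3.4), a given decoy satisfies this inequality with conditional probability at most $36\cdot7680\,bs^2m^{(k)}/\sigma^2$. Apply Markov's inequality to the number of such decoys among the $2b$. The probability of having any hit is at most twice the last quantity. An iteration produces at most $b$ hits, so

$$\mathbb EW\le72\cdot7680\,b^2s^2\,\mathbb EN/\sigma^2 .$$

With (2.1.1) and (2.3.3), we obtain, for an absolute constant $c'>0$,

$$\mathbb EN\ge c'\,\frac{\kappa Q^2\sigma^2}{b^2\mu\varepsilon}\ge\frac{c'}4\,\frac{\omega^2\kappa r^2\sigma^2}{\mu\varepsilon}.$$

In every case, $r\ge1/(64\tau^2)$ completes the proof. ∎

As $\varepsilon\to0$, the logarithmic term in Theorem 1.2.3 becomes negligible. The two theorems therefore match in all the parameters $l,b,\kappa,\tau,\sigma,\mu,\varepsilon$. Applying both to Problem II compares the rules on a single problem.

**Corollary 2.3.2.** *Let $b=1$ and $l\ge4$, and let $\varepsilon$ be small enough. On Problem II, every admissible GS run reaching expected accuracy $\varepsilon$ uses $\Omega(l)$ times as many samples in expectation as the random rule of Theorem 1.2.3. It uses $\Omega(l^2)$ times as many as the parallel rule.*

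**Obs.** Theorem 2.3.1 remains true if the method may request exact gradients at the price of $n=4\Gamma^2\ge4\sigma^2/s^2$ samples. For $m^{(k)}=n$, our bounds on the expected number of hits already exceed $b$.

**Obs.** For $l=1$, the theorem also covers the methods ASFW and PSFW of [8] with their explicit stepsize. They perform just the first move of the chain, so only Lemma 2.2.1 needs checking. The untruncated point $x^\sharp=x+\langle w,\hat d\rangle\hat d/M$ has score $\langle w,\hat d\rangle^2/M\ge2\tau^2G$. The proof of Lemma 1.2.2 then preserves the bound $\varphi\le LR^2/64$ at $x^\sharp$, feasible or not. The actual iterate lies between $x$ and $x^\sharp$, and $\varphi$ is convex.

The problems above depend on $\varepsilon$ through $s$ and $n$. For pairwise directions and continuous noise, one problem works for all accuracies.

**Proposition 2.3.3.** *Let $l=1$ and $\kappa\ge2$. Take Problem I with any fixed $s\in(0,\mu R/(8r)]$ and with $\zeta$ uniform on $[-1,1]^2$. Every admissible PFW run satisfies*

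$$\mathbb E\,h(x^{(K)})\ge\frac{r^2}{2\mu\big(r/s^2+400\,\mathbb EN/(\kappa\sigma^2)\big)}.$$

*Proof.* For quiet $i$, let $w_i=s-\mu[x]_i$. As long as $w_i>0$, the vertex $-v_i$ stays inactive, and $w_i$ can decrease only if the oracle returns $v_i$. In that case $\|w\|_\infty=w_i$, so $w_i$ equals $w_{\max}:=\max_{i'\ge3}w_{i'}$, which is determined by the past.

The proof of (2.2.1), with $w_i$ in place of $s$, shows that the new value is at least $(1-\sqrt2/\kappa)w_i>0$. Hence all the $w_i$ remain positive.

Let $\Psi=\sum_{i\ge3}w_i^{-2}$. For $\kappa\ge2$ we have $(1-\sqrt2/\kappa)^{-2}-1\le22/\kappa$, so $\Psi$ increases by at most $22/(\kappa w_{\max}^2)$ in one iteration. By Lemma 2.1.1, an increase has conditional probability at most $18w_{\max}^2m^{(k)}/\sigma^2$. At the end of the run, therefore,

$$\mathbb E\Psi\le r/s^2+400\,\mathbb EN/(\kappa\sigma^2).$$

By Cauchy-Schwarz, $h\ge\sum_iw_i^2/(2\mu)\ge r^2/(2\mu\Psi)$. Jensen's inequality concludes the proof. ∎

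# Chapter 3. Beyond a single short step chain

In this chapter $l=1$. We show that better stepsizes cannot remove the factor $\tau^{-4}$, whereas reusing the gradient can.

## 3.1 General minibatch Frank-Wolfe methods

A *minibatch FW method* keeps a set of vertices, initially a single one. At each iteration it uses the past to choose a batch size and a point in the convex hull of this set. It computes a fresh minibatch gradient $g$ at that point, and adds to the set a vertex minimizing $\langle g,\cdot\rangle$. It eventually stops and returns a point $\bar x$ in the convex hull of the set.

The method may know $F$, and may optimize over its current hull for free. The definition thus includes the classic, away-step, pairwise and fully corrective variants, with any line search. It excludes methods that pass momentum or variance-reduced estimates to the oracle.

**Theorem 3.1.1.** *Let $r\ge1$, $\mu,\sigma,R>0$ and $0<\varepsilon\le\mu R^2/(4r)$. On the $\ell_1$ ball of radius $R$ in $\mathbb R^{r+2}$ there is a quadratic problem satisfying (A1) and (A2), with $L=\mu$, such that every minibatch FW method started at $v_1$ with $\mathbb E\,h(\bar x)\le\varepsilon$ satisfies*

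$$\mathbb EN\ge\frac{r^2\sigma^2}{144\,\mu\varepsilon}.$$

*Proof.* Put $s^2=4\mu\varepsilon/r$ and $x^*=(0,0,s/\mu,\dots,s/\mu)$, which is feasible. With $\Gamma=\lceil\sigma/s\rceil$, let

$$f_\zeta(x)=\frac\mu2\|x-x^*\|^2+\frac\sigma{\sqrt2}\big(\zeta_1[x]_1+\zeta_2[x]_2\big),\qquad\zeta\in Z_\Gamma^2 .$$

Call a quiet coordinate $i$ *discovered* once the oracle has returned $v_i$. Until then, by induction, $[x]_i=0$, $[w]_i=s$, and $-v_i$ is never returned. If $W$ coordinates are discovered, then

$$h(\bar x)\ge(r-W)\frac{s^2}{2\mu}=2\varepsilon\Big(1-\frac Wr\Big).$$

So $\mathbb EW\ge r/2$.

A discovery requires $\|w\|_\infty\le s$. By Lemma 2.1.1, this has conditional probability at most $18s^2m^{(k)}/\sigma^2$. Hence $\mathbb EN\ge r\sigma^2/(36s^2)$, which is the stated bound. ∎

For $0<\tau\le1/7$, the value of $r$ from Section 2.1 turns this into $\Omega(\sigma^2/(\mu\tau^4\varepsilon))$. Choosing instead $r=\lfloor\mu R^2/(4\varepsilon)\rfloor$ and writing $D=2R$ gives the following.

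**Corollary 3.1.2.** *For $\varepsilon\le LD^2/16$, minibatch FW methods need $\Omega(\sigma^2LD^4/\varepsilon^3)$ samples in the worst case. This holds already for quadratics with $\kappa=1$ on an $\ell_1$ ball of diameter $D$ and dimension $O(LD^2/\varepsilon)$.*

When $\sigma\ge LD$, the gradients of the $f_\zeta$ have norm at most $2\sigma$. The corollary then matches the upper bound of Hazan and Luo [9] for the classic minibatch method, up to a constant factor.

## 3.2 Several chains for one gradient

The SSC freezes the gradient for one chain. We now freeze it for $J$ chains. This is an unaccelerated form of conditional gradient sliding [13], with an inner loop of fixed length.

> **Algorithm 3.** Stochastic FW with $J$ chains per batch
>
> At iteration $k$:
> 1. Choose $m^{(k)}$ and $M$. Then compute a fresh minibatch gradient $g$ at $x=x^{(k)}$.
> 2. Set $z^{(0)}=x$ and $z^{(t+1)}=\mathrm{SSC}_M\big(z^{(t)},-g-M(z^{(t)}-x)\big)$ for $t<J$.
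> 3. Set $x^{(k+1)}=z^{(J)}$.

For $J=1$ this is Algorithm 2.

**Theorem 3.2.1.**

*(i) Assume (A1)–(A3), $1\le J\le\tau^{-2}$, $H_0\ge h(x^{(0)})$ and $0<\varepsilon\le H_0/2$. With $M=2L$ and suitable batches, Algorithm 3 reaches expected accuracy $\varepsilon$ with $O(\kappa\tau^{-2}\log(H_0/\varepsilon))$ oracle calls and*

$$O\Big(\frac{\kappa\sigma^2}{\mu(J\tau^2)^2\varepsilon}+\frac{\kappa}{J\tau^2}\log\frac{H_0}\varepsilon\Big)\ \text{samples}.$$

*(ii) Let $1\le J\le1/(208\tau^2)$ and $L=\mu$. For all sufficiently small $\varepsilon$, there is a problem satisfying (A1)–(A3) on which Algorithm 3, started at a suitable vertex, needs*

$$\mathbb EN=\Omega\Big(\frac{\sigma^2}{\mu(J\tau^2)^2\varepsilon}\Big)$$

*to reach expected accuracy $\varepsilon$. This holds for any stopping rule, batch sizes and parameters $M>0$ chosen from the past.*

*Proof.* (i) The inner loop applies exact-gradient chains to the model

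$$q(z)=\langle g,z-x\rangle+\tfrac M2\|z-x\|^2,$$

whose minimum is $-G$. Lemma 1.2.2, applied to $q$ with $e=0$ and $L=\mu=M$, gives $q(z^{(J)})\le-\theta G$, where

$$\theta=1-(1-\tau^2/20)^J\ge J\tau^2/40 .$$

Let $e=g-\nabla F(x)$. Since $M=2L$, the descent lemma and Young's inequality give

$$F(z^{(J)})\le F(x)+q(z^{(J)})+\|e\|^2/(2L).$$

Together with (1.2.3), this proves (1.2.4) with $\rho=J\tau^2/(160\kappa)$ and $\nu=\sigma^2/L$. We conclude as in Theorem 1.2.3, counting $J$ oracle calls per iteration.

(ii) Put $r=\lfloor1/(208\tau^2)\rfloor$, so that $r\ge J$ and $r\ge1/(416\tau^2)$. Use the unit $\ell_1$ ball with $r$ quiet coordinates and $4J$ triples of noisy coordinates. Its dimension is at most $13r$, so (A3) holds by (0.0.2). Start at a vertex belonging to a noisy coordinate.

Define $s$ and $\Gamma$ as in Theorem 3.1.1, and let $F=\frac\mu2\|x-x^*\|^2$. Here $x^*$ equals $s/\mu$ on quiet coordinates and $0$ elsewhere. Add the noise $A\zeta$ to the gradient in every triple, where $\zeta$ is uniform on $Z_\Gamma^3$ and $A=\sigma/\sqrt{12J}$. Then (A2) holds.

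As before, the number $W$ of discovered coordinates must satisfy $\mathbb EW\ge r/2$. A discovery in the chain starting at $z^{(t)}$ requires its input $w$ to satisfy $\|w\|_\infty\le s$.

In each preceding chain of the current iteration, mark the oracle vertex and the away vertex of the last move. At most $2J$ vertices are marked. By (C3), every unmarked vertex has either been dropped, or had its weight at $x$ multiplied by a factor $\vartheta$ common to all such vertices.

At least $2J$ triples have none of their six vertices marked. On such a triple, $z^{(t)}$ equals $\vartheta\chi$, where $\chi\in\mathbb R^3$ is one of at most $2^6$ vectors determined by the past. The restriction of $w$ to the triple is therefore

$$t_0-A\bar\zeta-M\vartheta\chi,$$

with $t_0$ determined by the past. Call a triple *close* if $A\bar\zeta$ is within $\ell_\infty$-distance $s$ of one of its sets $t_0+\mathbb R\chi$. A discovery requires at least $2J$ close triples.

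Fix one of these sets, and condition on the coordinate of $\bar\zeta$ at which $|[\chi]_i|$ is largest. Each of the other two coordinates of $A\bar\zeta$ must then lie within $2s$ of a known value. This is also true if $\chi=0$. By Lemma 2.1.1, the probability is at most $36s^2m^{(k)}/A^2$.

A triple is thus close with probability at most $64\cdot36\cdot12\,Js^2m^{(k)}/\sigma^2$. By Markov's inequality, the probability of any discovery in the iteration is at most twice this. An iteration makes at most $J$ discoveries, so

$$\mathbb EW\le55296\,J^2s^2\,\mathbb EN/\sigma^2 .$$

Substituting $s^2=4\mu\varepsilon/r$ and $\mathbb EW\ge r/2$ proves the claim. ∎

**Obs.** For $\kappa=1$, small $\varepsilon$ and $J$ as in (ii), running $J$ chains per batch divides the worst-case sample count by a factor of exactly the order $J^2$. The bound on the number of oracle calls does not grow. An inner loop of length proportional to $\tau^{-2}$ is thus both sufficient and necessary for Algorithm 3 to remove the geometric factor.

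## Conclusions

We determined the worst-case sample complexity of stochastic BCFW with SSC at small accuracy, up to absolute constants that we did not try to optimize. The angle constant enters to the fourth power. The number of blocks enters linearly under random selection and quadratically under Gauss-Southwell selection.

Our lower bounds do not cover momentum, variance reduction, or batches whose size is decided while they are being drawn. We have not shown that the factor $\kappa$ in Theorem 3.2.1(i) is necessary for $J>1$. The single-problem bound of Proposition 2.3.3 is proved only for pairwise directions and one block.
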